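# Memory, restarts, and the globalization of Inexact Restoration methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Globally convergent methods for nonlinear programming usually keep a record of their past in a penalty parameter, a filter, or a funnel. The semilocal Inexact Restoration method of Birgin, Bueno, and Martínez has none of these, yet in their tests it was as robust as their global method. We ask what has to be remembered.

First, we consider all deterministic methods that move in the span of the derivatives and whose step lengths and evaluations per iteration are bounded in terms of the smoothness constants. We prove that no memoryless method of this kind has a dimension-free worst-case complexity bound of any size, even for one regular equality constraint and bounds on one variable. In particular, no such guarantee survives restarts at fixed intervals, in contrast with unconstrained optimization.

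Second, we show that the iteration counter is enough memory. Assume bounded constraint values and derivatives, uniform linear independence near the feasible set, and a contractive restoration procedure. We give an Inexact Restoration method that never evaluates the objective function and never tests an optimization step. It finds an $\varepsilon$-KKT point in $O(\varepsilon^{-3/2})$ iterations if the objective is bounded, and loses a logarithmic factor if it is only bounded below. It converges Q-quadratically whenever one of its limit points is a KKT point satisfying the second-order sufficient condition.

**Key words:** Nonlinear programming, Inexact Restoration, merit functions, restarts, worst-case complexity.

## 1 Introduction

Inexact Restoration (IR) methods alternate a phase that reduces infeasibility with a phase that improves optimality on a linearization of the constraints. Each phase can undo the work of the other. The usual protection is a penalty parameter that changes in one direction only [15], a filter that accumulates entries [11], or, in related methods, a shrinking bound on the infeasibility [12].

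While studying whether IR can serve as a general-purpose solver, Birgin, Bueno, and Martínez [2] also tried a method without this protection. Their *semilocal* algorithm backtracks on the infeasibility in the first phase and on the Lagrangian in the second, and nothing links the two searches. It has no global convergence theory. Nevertheless, it met the stopping criterion on 108 of 162 test problems, against 105 for their globally convergent algorithm. They also remarked that the global convergence of the latter did not appear to come with fast local convergence.

This raises two questions. Could some better acceptance rule make a method reliable with no record of the past, as the Armijo rule does in unconstrained optimization? If not, does the record have to compare feasibility with optimality? Under the hypotheses described below, both answers are negative.

The problem is

$$\text{Minimize } f(x) \text{ subject to } h(x)=0,\ x\in\Omega, \tag{1}$$

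where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$, and $\Omega$ is a closed box, possibly unbounded. We write $L(x,\lambda)=f(x)+\lambda^Th(x)$ and use the unscaled KKT residual

$$\chi(x)=\|h(x)\|+\min_\lambda \operatorname{dist}\big(-\nabla L(x,\lambda),N_\Omega(x)\big).$$

Theorem 2.1 concerns deterministic methods that move in the span of the derivatives and do bounded work, within a bounded distance, at each iteration. They may use derivatives of any order and any acceptance test. We prove that none of them has a dimension-free complexity bound that holds regardless of the contents of its memory. A memoryless method therefore has no such bound at all, and neither does a method restarted every $q$ iterations, however large $q$ is. The obstruction comes from combining an objective with a nonlinear constraint. For linear constraints, the projected gradient method with Armijo's rule is memoryless and needs $O(\varepsilon^{-2})$ iterations.

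Theorems 3.1 and 3.2 show that, on uniformly regular problems, the memory need not contain any information about the problem. We take an IR iteration like the local algorithm of [2], scale its restoration step, and add $\frac14k^{1/3}\|d\|^4$ to the model at iteration $k$. For bounded objectives the resulting complexity is $O(\varepsilon^{-3/2})$, the optimal order for unconstrained problems with Lipschitz Hessians [5]. The same iteration converges quadratically under the standard second-order sufficient condition, which is weaker than the condition used in [2].

Cycles of particular constrained optimization methods have been known since Chamberlain [6]. The closest general impossibility results that we know concern root finding: Wasilkowski [18] treated stationary iterations with a fixed amount of linear information, and McMullen [16] treated purely iterative rational algorithms. Those models exclude line searches, which ours allows. Our proof uses a resisting oracle with orthogonal directions, as in [17, 5]. There the directions hide what lies ahead of the method. Here they prevent it from going back.

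On the positive side, first-order methods without merit functions have been obtained from diminishing step sizes [9] and from AdaGrad-type rules, the latter with rate $O(k^{-1/2})$ [1]. Gratton, Jerad, and Toint [13] attain $O(\varepsilon^{-3/2})$ without objective values in the unconstrained case, using a regularization weight that accumulates past steps. Dimou and O'Neill [8] combine second-order complexity guarantees with quadratic convergence for equality constraints. The IR method of Bueno and Martínez [4] has complexity $O(\varepsilon^{-2})$. The distinctive feature of our algorithm is that it obtains the optimal order and quadratic convergence, with equalities and bounds, while passing only $x^k$ and $k$ from one iteration to the next.

Section 2 proves the impossibility theorem. Section 3 presents the algorithm with its global and local analysis, and Section 4 concludes.

**Notation.** We use Euclidean norms and the induced operator norms. The first canonical vector is $e^1$. The normal cone to a convex set $S$ is $N_S$, the projection onto it is $P_S$, and $A^+$ is the pseudoinverse of $A$. Derivatives of $L$ are taken with respect to $x$.

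## 2 Methods without memory

We begin with the mechanism of failure in its simplest form.

**Example.** Let $\Omega=\mathbb R^2$, $h(x)=(\|x\|^2-1)/2$, and

$$x^k=(1+\sqrt2)^{1/2}\big(\cos\tfrac{k\pi}4,\ \sin\tfrac{k\pi}4\big),\qquad y^k=x^k/\sqrt2.$$

The minimum-norm Newton step takes $x^k$ to $y^k$ and reduces $|h|$, and $x^{k+1}-y^k$ is orthogonal to $\nabla h(y^k)$. Let $f$ be smooth, compactly supported, and equal to $\frac12\|x-x^{k+1}\|^2$ near $y^k$ and near $x^{k+1}$, for every $k$. All multiplier estimates are then zero. The optimization step takes $y^k$ to $x^{k+1}$, and the Lagrangian decreases exactly as predicted. Hence the local and semilocal algorithms of [2] cycle with period eight, because restoration gives back all the decrease in $f$.

A more cautious rule would avoid this cycle. We now show that no rule in a broad class avoids all such failures at a uniformly bounded cost.

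### 2.1 Problems and methods

Fix an integer $p\ge3$. The class $\mathcal S(K)$ consists of the problems (1), in any dimension, with $m=1$, $\Omega=[-1,1]\times\mathbb R^{n-1}$, and $f,h\in C^\infty(\mathbb R^n)$, such that the derivatives of orders $1,\dots,p$ are bounded by $K$ and

$$|h(x)-x_1|\le\tfrac1{10},\qquad \Big|\frac{\partial h}{\partial x_1}(x)-1\Big|\le\tfrac1{10}\qquad\text{for all }x.$$

These problems are feasible and uniformly regular, and they have no infeasible stationary points.

A *method* acts on states $(x,w)$, where $x\in\Omega$ is the iterate and $w$, the *memory*, belongs to an arbitrary set. The method is *memoryless* if this set has one element.

**Assumption M1.** *An iteration evaluates $f$, $h$, and any of their derivatives at finitely many points of $\Omega$. The first point is $x$ and the last is the new iterate. Each decision, including the new memory, is determined by $(x,w)$ and the answers received so far in that iteration.*

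**Assumption M2.** *Let $V$ be a subspace containing $e^1$. If $\nabla f$ and $\nabla h$ take values in $V$ near every point evaluated so far in the iteration, then the next point lies in $x+V$.*

**Assumption M3.** *There is an integer-valued function $B$ such that, on $\mathcal S(K)$, each iteration evaluates at most $B(K)$ points, all within distance $B(K)$ of $x$.*

Assumption M2 is a form of the usual linear-span hypothesis. It allows gradient, Newton, and projection steps. Assumption M3 allows backtracking and repeated corrections, and $B$ may grow arbitrarily fast.

A method has a *uniform bound* if for all $K,D,\varepsilon>0$ there is $N(K,D,\varepsilon)$ with the following property. On every problem in $\mathcal S(K)$, from every state with $f(x)-\inf_\Omega f\le D$, the method evaluates a point with $\chi<\varepsilon$ within $N(K,D,\varepsilon)$ iterations. For a memoryless method this is just a dimension-free worst-case complexity bound.

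We need some elementary tools. A smooth function is *small* if it and its derivatives up to order $p$ are bounded by $1/10$. A problem is *nearly linear* if

$$f(z)=c-u^Tz+\varphi(z),\qquad h(z)=z_1+\psi(z), \tag{2}$$

where $\varphi,\psi$ are small and $u$ is a unit vector orthogonal to $e^1$.

A *ramp* is a function $G:\mathbb R\to\mathbb R$ whose slope takes constant values in $[-1,0]$, except for transitions over disjoint unit intervals that follow a fixed smooth monotone profile. There is $K_0$, depending only on $p$, such that $\mathcal S(K_0)$ contains all problems (2), also when $c-u^Tz$ is replaced by $G(u^Tz)$. Put $R=B(K_0)$.

For a problem in $\mathcal S(K)$, a point $z\in\Omega$, and $\alpha\in(0,1]$,

$$\|\nabla h(z)-e^1\|\le\tfrac1{10}\ \text{ and }\ \|\nabla f(z)+\alpha u\|\le\tfrac\alpha{10}\quad\Longrightarrow\quad\chi(z)\ge\tfrac\alpha2. \tag{3}$$

Indeed, if a bound is active, then $|h(z)|\ge9/10$. Otherwise, some $v=u+te^1$ with $|t|\le1/9$ is orthogonal to $\nabla h(z)$, and $|\nabla f(z)^Tv|\ge\alpha\|v\|/2$.

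Finally, fix a smooth $\theta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. For a finite set $S$ and an affine subspace $A$, define

$$\eta[S,r](z)=1-\prod_{q\in S}\big(1-\theta(\|z-q\|^2/r^2)\big),\qquad \eta[A,r](z)=\theta\big(\operatorname{dist}(z,A)^2/r^2\big).$$

These cutoffs equal $1$ within distance $r$ of the set and vanish at distance at least $2r$. Their derivatives up to order $p$ are bounded in terms of $p$, $r$, and the cardinality of $S$, independently of $n$.

### 2.2 No uniform bound

A method with a uniform bound must advance at a definite speed on nearly linear problems. While advancing, it can be led to a slightly infeasible point from which it cannot return. There we raise the objective on the feasible set, cancelling its progress, and start again.

In the two lemmas below, the method satisfies M1–M3 and is supposed to have a uniform bound.

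**Lemma 2.1.** *There is $N_0$ such that, on every problem (2) and from every state $(x,w)$, one of the first $N_0$ new iterates $x^+$ satisfies $u^T(x^+-x)\ge R+2$.*

*Proof.* Replace $c-u^Tz$ by a ramp that agrees with it for $u^T(z-x)\le2R+3$ and is constant for $u^T(z-x)\ge2R+4$. The new objective satisfies $f(x)-\inf f\le2R+5$. Take $N_0=N(K_0,2R+5,1/2)$.

If the assertion failed, all points evaluated in the first $N_0$ iterations on (2) would satisfy $u^T(z-x)<2R+2$. The runs on the two problems would then coincide. By (3), all these points would have $\chi\ge1/2$, contradicting the choice of $N_0$. □

Put $M=N_0R$. On (2), $N_0$ iterations evaluate at most $M$ points, all within distance $M$ of the initial one.

**Lemma 2.2.** *There is $\rho\in(0,1/10)$ with the following property. Let $(x,w)$ be a state, let $c\in\mathbb R$, and let $e^1,u,v_1,\dots,v_M$ be orthonormal, with $v_i^Tx=0$ for all $i$. Define*

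$$Z=\{z\in\mathbb R^n\mid u^T(z-x)\le R,\ v_i^Tz=0\text{ for all }i\}.$$

*Then there are small functions $\varphi,\psi$, an iterate $x^+\neq x$ among the first $N_0$ on problem (2), and a subspace $V$ with $e^1\in V\subset\operatorname{span}\{e^1,u,v_1,\dots,v_M\}$, such that the set $Q$ of points evaluated in those $N_0$ iterations satisfies:*

(a) *$Q\subset x+\operatorname{span}\{e^1,u,v_1,\dots,v_M\}$, and $\varphi,\psi$ vanish near $Z$ and at distance at least $1$ from $Q$;*

(b) *$\operatorname{dist}(Z,x^++V)\ge5\rho$;*

(c) *if $q\in Q$ and $\operatorname{dist}(q,x^++V)\le5\rho$, then on the ball of radius $10\rho$ around $q$ the functions $f,h$ are affine, their gradients lie in $V$, and $|h|\ge\rho$.*

*Proof.* *Scales.* Let $r_1=1/2$. Given $r_i$, choose $\kappa_i\in(0,1/(10M)]$ so that, for every set $S$ of at most $M$ points within distance $M$ of $x$, the functions

$$\kappa_i\,\eta[S,2^{-M-2}r_i](z)\qquad\text{and}\qquad \kappa_i\,\eta[S,2^{-M-2}r_i](z)\,v_i^Tz$$

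and their derivatives up to order $p$ are bounded by $1/(10M)$. Set $r_{i+1}=2^{-M-6}\kappa_ir_i$ and $\rho=r_{M+1}/10$. These numbers depend only on $M$ and $p$.

*Answers.* We label the successive evaluation points $q_1,q_2,\dots$ with sets of indices. Points of $Z$ have the empty label. The *parent* of $q_j$ is a nearest point $q$ of $Z\cup\{q_1,\dots,q_{j-1}\}$. If $\|q_j-q\|<r_j$, put $I(q_j)=I(q)$. Otherwise call $j$ *new* and put $I(q_j)=I(q)\cup\{j\}$. At a point with label $I$, answer with the affine functions

$$f_I(z)=c-\Big(u+\sum_{i\in I}\kappa_iv_i\Big)^Tz,\qquad h_I(z)=z_1+\sum_{i\in I}\tau_i\kappa_i.$$

For each new $j$, the sign $\tau_j=\pm1$ is chosen so that $|h_{I(q_j)}(q_j)|\ge\kappa_j$.

*Consistency.* For new $i$, let $S_i$ be the set of points whose label contains $i$. When $i$ is created, $S_i$ is at distance at least $r_i$ from all other labelled points, including $Z$. Each later point joins the side of its nearest predecessor. By the triangle inequality, it reduces the distance between the two sides by a factor of at most two. This distance therefore stays at least $2^{-M}r_i$. With $\eta_i=\eta[S_i,2^{-M-2}r_i]$, the functions

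$$\varphi(z)=-\sum_i\kappa_i\eta_i(z)v_i^Tz,\qquad \psi(z)=\sum_i\tau_i\kappa_i\eta_i(z)$$

are small. Moreover, (2) coincides with $(f_{I(q)},h_{I(q)})$ on the ball of radius $10\rho$ around each labelled point $q$.

Thus, at every moment, the answers given so far come from a nearly linear problem. By induction, the procedure completes $N_0$ iterations with at most $M$ points, all within distance $M$ of $x$. By M2, $q_j\in x+\operatorname{span}\{e^1,u,v_1,\dots,v_{j-1}\}$. This proves (a). Take $x^+$ from Lemma 2.1, applied to the final problem.

*Location of the points.* Let $t(q)=\max I(q)$, with $t(q)=0$ for the empty label. Following parents from $q$ leads to $q_{t(q)}$, or to $Z$ if $t(q)=0$, through steps shorter than $r_j$ with distinct indices $j>t(q)$. Hence $q$ is within $2r_{t(q)+1}$ of $q_{t(q)}$, or of $Z$, respectively.

For $i\ge\max\{1,t(q)\}$, stop this chain when it reaches $Z$ or an index at most $i$. The point reached is orthogonal to $v_i$, so

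$$|v_i^Tq|\le2r_{i+1}. \tag{4}$$

*The subspace.* Let $\mu\in\{1,\dots,M+1\}$ be the least index such that $|v_i^Tx^+|\le3r_{i+1}$ for all $i$ with $\mu\le i\le M$. Define

$$a_i=-\nabla f_{I(q_i)},\qquad V=\operatorname{span}\big(\{e^1\}\cup\{a_i\mid i\text{ new},\ i\ge\mu\}\big).$$

We claim that every $q\in Q\cup Z$ with $t(q)<\mu$ is at distance more than $5\rho$ from $x^++V$. Suppose instead that

$$\Big\|x^++\alpha e^1+\sum_i\alpha_ia_i-q\Big\|\le5\rho=r_{M+1}/2.$$

For new $i\ge\mu$, the vector $a_i$ has $v_i$-component $\kappa_i$. For $l<i$ the $v_i$-component of $a_l$ is zero, and for $l>i$ it is $0$ or $\kappa_i$. Taking $v_i$-components and using (4) gives

$$|\alpha_i|\le\frac{6r_{i+1}}{\kappa_i}+\sum_{l>i}|\alpha_l|\le2^{-M-3}r_\mu+\sum_{l>i}|\alpha_l|.$$

Backward induction yields $\sum|\alpha_i|\le r_\mu/8$. Since $\|a_i\|\le2$, the component of $x^+-q$ orthogonal to $e^1$ has norm at most $r_\mu$.

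If $\mu>1$, then (4) gives $|v_{\mu-1}^Tx^+|\le3r_\mu$, contradicting the minimality of $\mu$. If $\mu=1$, then $q$ is within $2r_1$ of $Z$. This gives $u^T(x^+-x)\le R+3r_1<R+2$, contradicting the choice of $x^+$.

The claim proves (b). It also shows that a point $q$ as in (c) has $j=t(q)\ge\mu$. On the ball around $q$, the gradients are therefore $-a_j$ and $e^1$, which belong to $V$. That ball lies within distance $3r_{j+1}$ of $q_j$, so $|h|\ge\kappa_j-3r_{j+1}\ge\rho$ on it. □

**Theorem 2.1.** *No method satisfying M1–M3 has a uniform bound. That is, there are $K,D,\varepsilon>0$ such that, for every $N$, there are a problem in $\mathcal S(K)$ and a state with $f(x)-\inf_\Omega f\le D$ for which every point evaluated in the first $N$ iterations has $\chi\ge\varepsilon$.*

*Proof.* Suppose that there is a uniform bound, and take $N_0,M,\rho$ from the lemmas. Put $b=M+R+2$. For a number $\Lambda\ge1$, fixed in Part 2, let $G$ be the odd ramp with slope

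- $-1/\Lambda$ on $[0,\Lambda]$;
- $-1$ on $[\Lambda+1,\Lambda+1+2b]$;
- $0$ on $[\Lambda+2+2b,\infty)$.

Then $|G|\le2b+3$, whatever $\Lambda$ is. Put $T=\Lambda+1+b$. Around any $s$ with $T\le|s|\le T+R$, the slope is $-1$ on an interval of radius $M+1$.

Given $N$, write $\mathbb R^n=\mathbb Re^1\oplus Y_1\oplus\dots\oplus Y_{N+1}$ orthogonally, where $Y_j$ has an orthonormal basis $u^j,v^j_1,\dots,v^j_M$. Let $s_j(z)=(u^j)^Tz$.

*Part 1: the construction.* Stage $j$ has an entry iterate $z^j$ and a subspace $V_j\ni e^1$, both contained in $\mathbb Re^1\oplus Y_1\oplus\dots\oplus Y_{j-1}$. It also has functions $F_j,H_j$ and affine spaces

$$C_j=z^j+V_j+\mathbb Ru^j,\qquad A_j=z^j+V_j+Y_j.$$

Initially $z^1=0$, the memory is arbitrary, $V_1=\mathbb Re^1$, $F_1=G(s_1)$, and $H_1(z)=z_1$. Problem $\mathcal P_j$ is

$$f=\sum_{l\le j}\zeta_l(1-\zeta_{l+1})F_l,\qquad h=z_1+\sum_{l\le j}\zeta_l(1-\zeta_{l+1})(H_l-z_1), \tag{5}$$

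where $\zeta_l=\eta[A_l,\rho]$ for $l\le j$ and $\zeta_{j+1}=0$.

Run the method on $\mathcal P_j$ from $z^j$, with the memory it has on arrival, until an iterate $x$ satisfies $s_j(x)\ge T$. If this never happens, the construction ends. Otherwise, Part 3 will show that $x\in C_j$ and $s_j(x)\le T+R$. Apply Lemma 2.2 to the state reached, with the basis of $Y_j$ and with $c$ chosen so that $G(s_j)=c-s_j$ near $x$. We obtain $Z,\varphi,\psi,x^+,V,Q$.

Add $\varphi$ to $F_j$ and $\psi$ to $H_j$. Set $z^{j+1}=x^+$ and $V_{j+1}=V$, and let $\Pi$ be the projection onto $C_{j+1}$. Define

$$Q'=\{q\in Q\mid\operatorname{dist}(q,x^++V)\le3\rho\},\qquad \xi=\eta[Q',4\rho]\circ\Pi,$$

$$F_{j+1}=(1-\xi)\,G(s_{j+1})+\xi\cdot\big((G(s_j)+\varphi)\circ\Pi\big),\qquad H_{j+1}=z_1+\psi\circ\Pi. \tag{6}$$

Thus, when stage $j$ begins, the gradients of $F_j,H_j$ lie in $V_j+\mathbb Ru^j$, and $(F_j,H_j)=(G(s_j),z_1)$ wherever $|s_j|>1$.

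*Part 2: the constants.* The set $Z$ of stage $j$ contains $A_l$ for all $l<j$, and it is invariant under translations in $Y_{j+1}$. By Lemma 2.2(b), $A_{j+1}$ is at distance at least $5\rho$ from $Z$, and hence from these $A_l$. So only consecutive cutoffs $\zeta_l$ have intersecting supports. The weights in (5) are nonnegative, sum to at most one, and do not depend on $z_1$.

Each $H_l-z_1$ is small, because it is a sum of at most two small functions with disjoint supports: one in $|s_l|\le1$ and the other in $s_l\ge T-M-1$. Also $|F_l|\le2b+4$, and the derivatives of $F_l$ are bounded in terms of $p,M,R,\rho$.

Consequently all the $\mathcal P_j$ belong to a single class $\mathcal S(K)$, with $K$ independent of $j$, $N$, and $\Lambda$, and they satisfy $|f|\le2b+4$. We now fix

$$\Lambda=R+2+B(K),\qquad D=4b+8,\qquad \varepsilon=\min\{\rho,1/(2\Lambda)\}.$$

*Part 3: the run before $s_j$ reaches $T$.* Near $A_j$, problem $\mathcal P_j$ coincides with $(F_j,H_j)$. By M2, all points evaluated during this part of stage $j$ lie in $C_j$.

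An iteration that starts with $|s_j|<R+2$ evaluates only points with $|s_j|\le\Lambda$, by M3. An iteration that starts with $|s_j|\ge R+2$ coincides with the iteration on the problem $(G(s_j),z_1)\in\mathcal S(K_0)$. Indeed, that iteration stays in $C_j$ and within distance $R$, where the two problems agree. Hence all the evaluated points satisfy $s_j<T+R$.

Whenever the iterates cross below $-T$, they land in $[-T-R,-T)$. There the problem is linear over a distance $M+1$, so Lemma 2.1 brings them back above $-T$ within $N_0$ iterations. Hence all the evaluated points satisfy $s_j\ge-T-R-M$. In particular, $G'(s_j)\le-1/\Lambda$ at all of them.

Let $z\in C_j$ be one of these points. If $z$ is within $8\rho$ of the set $Q'$ of the previous stage, then (6) and Lemma 2.2(c) give $|h(z)|\ge\rho$. Otherwise $f=G(s_j)$ near $z$, and (3) gives $\chi(z)\ge1/(2\Lambda)$. In both cases $\chi(z)\ge\varepsilon$.

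*Part 4: passing to $\mathcal P_{j+1}$.* All points evaluated before the application of Lemma 2.2 lie in $Z$. The functions $\varphi$, $\psi$, and $\zeta_{j+1}$ vanish near $Z$, so those evaluations are unchanged.

Now let $q\in Q$. Then $q\in A_j$, and near $q$ the updated pair $(F_j,H_j)$ is problem (2). The distances from $q$ to $A_{j+1}$, to $C_{j+1}$, and to $x^++V$ are equal. If $q\notin Q'$, then $\zeta_{j+1}$ vanishes near $q$. If $q\in Q'$, then $\xi=1$ near $q$. In that case, by Lemma 2.2(c), composition with $\Pi$ does not change the two functions of (2) near $q$, so $(F_{j+1},H_{j+1})=(F_j,H_j)$ there.

In either case $\mathcal P_{j+1}$ agrees with (2) near $q$, and $\chi(q)\ge1/2$ by (3). The run on $\mathcal P_{j+1}$ therefore reproduces the whole history up to $z^{j+1}$.

Each completed stage contains at least one iteration. After at most $N$ stages we have a problem in $\mathcal S(K)$, with $\sup f-\inf f\le D$, on which the first $N$ iterations evaluate only points with $\chi\ge\varepsilon$. Taking $N=N(K,D,\varepsilon)$ is a contradiction. □

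**Corollary 2.1.** *Let an algorithm be restarted from its current iterate every $q$ iterations, with all its other data reinitialized. If a cycle of $q$ iterations satisfies M1–M3, then the restarted algorithm has no dimension-free worst-case complexity bound on the classes $\mathcal S(K)$.*

*Proof.* One cycle is one iteration of a memoryless method. □

**Remarks.**

1. Within a cycle, the algorithm may use penalty parameters, filters, nonmonotone searches, and quasi-Newton matrices. The corollary also allows the cycle length to adapt to the observed derivatives, provided that M3 holds.

2. Some restriction like M3 is needed. Otherwise, one "iteration" could run a convergent algorithm until the KKT residual has been halved.

3. The theorem excludes uniform bounds. It does not exclude a memoryless method that converges on each individual problem with no control on the time required.

## 3 An algorithm with a clock

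We return to the general problem (1). For $x\in\Omega$, let $W(x)$ be the diagonal matrix whose $i$-th entry is the minimum of $1$ and the distance from $x_i$ to its bounds. This is an affine scaling in the spirit of [7]. Put $A(x)=h'(x)W(x)$ and

$$s(x)=-W(x)A(x)^+h(x),\qquad \lambda(x)=-(A(x)^+)^TW(x)\nabla f(x).$$

Thus $s(x)$ is a scaled minimum-norm Newton step, and $\lambda(x)$ minimizes $\|W(x)\nabla L(x,\lambda)\|$. In the following assumptions, $K\ge2$ is not known to the algorithm.

**Assumption A1.** *The functions $f,h$ are $C^3$. On $\Omega$, the function $h$ and the first three derivatives of $f$ and $h$ are bounded by $K$, and $f$ is bounded below.*

**Assumption A2.** *If $x\in\Omega$ and $\|h(x)\|\le1/K$, then $A(x)A(x)^T\succeq K^{-2}I$.*

**Assumption A3.** *A procedure $\mathcal R:\Omega\to\Omega$ is available such that $\|h(\mathcal R(x))\|\le(1-1/K)\|h(x)\|$ and $\|\mathcal R(x)-x\|\le K$.*

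On a compact box, A2 holds for some $K$ exactly when the gradients of the active constraints are linearly independent at every feasible point. Assumption A3 is the customary IR requirement that restoration succeeds. After enlarging $K$, it is met by one projected gradient step on $\frac12\|h\|^2$ with Armijo's rule, provided that

$$\|P_\Omega(x-h'(x)^Th(x))-x\|\ge\|h(x)\|/K\quad\text{on }\Omega.$$

**Algorithm 3.1.** Let $x^1\in\Omega$ and $k\leftarrow1$. Define $\sigma_k=k^{1/3}$ for all $k$.

**Step 1.** *Restoration phase.* If $\|s(x^k)\|\le1$, $x^k+s(x^k)\in\Omega$, and $\|h(x^k+s(x^k))\|\le\frac12\|h(x^k)\|$, set $y^k=x^k+s(x^k)$. Otherwise set $y^k=\mathcal R(x^k)$.

**Step 2.** *Multipliers.* Set $\lambda^k=\lambda(y^k)$ if $\|\lambda(y^k)\|\le\sigma_k^{1/2}$, and $\lambda^k=0$ otherwise.

**Step 3.** *Optimization phase.* Define

$$T_k=\{d\mid h'(y^k)d=0,\ y^k+d\in\Omega\},$$

$$m_k(d)=\nabla f(y^k)^Td+\tfrac12d^T\nabla^2L(y^k,\lambda^k)d+\tfrac{\sigma_k}4\|d\|^4.$$

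Find $d^k\in T_k$ such that

$$m_k(d^k)\le0,\qquad \operatorname{dist}\big(-\nabla m_k(d^k),N_{T_k}(d^k)\big)\le\|d^k\|^2. \tag{7}$$

**Step 4.** Set $x^{k+1}=y^k+d^k$ and $k\leftarrow k+1$, and go to Step 1.

**Remarks.**

1. Conditions like (7) come from [3]. They do not require global minimization. If $d=0$ is stationary, it satisfies (7). Otherwise, projected gradient descent on $m_k$ from $0$ stays away from $0$ after its first step, while its stationarity residual tends to zero. It therefore reaches (7) after finitely many projections onto $T_k$. Each projection is a strictly convex quadratic program and needs no evaluation of the problem.

2. The classes $\mathcal S(K)$, with $f$ bounded below, satisfy A1–A3 with a larger constant. With projected gradient steps in $\mathcal R$ and in Step 3, the algorithm satisfies M1–M3, and its memory is $w=k$. The bounds below are for a clock started at $k=1$. By Theorem 2.1, they cannot be made independent of its initial value.

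### 3.1 Global convergence

In this subsection A1–A3 hold, and $C$ denotes constants that depend only on $K$. On the set in A2, the function $\lambda(\cdot)$ is bounded by $K^2$ and is Lipschitz with constant $C$. There we define

$$\Phi(x)=L(x,\lambda(x)),\qquad \bar\chi(x)=\|h(x)\|+\operatorname{dist}\big(-\nabla L(x,\lambda(x)),N_\Omega(x)\big)\ge\chi(x).$$

**Lemma 3.1.** *There are $\bar a\in(0,1/K]$ and $C_0$, depending only on $K$, such that if $x\in\Omega$ and $a=\|h(x)\|\le\bar a$, then $y=x+s(x)$ belongs to $\Omega$ and*

$$\|y-x\|\le Ka,\qquad \|h(y)\|\le\tfrac12K^3a^2\le\tfrac a2,\qquad \Phi(y)\le\Phi(x)+C_0a^2.$$

*Proof.* Take $\bar a=K^{-3}$. Then $\|A^+h\|\le Ka\le1$, so $y\in\Omega$ by the definition of $W$. Since $h'(x)s(x)=-h(x)$, Taylor's formula bounds $h(y)$.

The vector $W\nabla L(x,\lambda(x))$ lies in the null space of $A$, so $\nabla L(x,\lambda(x))^Ts(x)=0$. Hence $L(y,\lambda(x))\le\Phi(x)+Ca^2$. Replacing $\lambda(x)$ by $\lambda(y)$ adds at most $C\|h(y)\|\le Ca^2$. □

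Write $a_k=\|h(x^k)\|$ and $\delta_k=\|d^k\|$.

**Lemma 3.2.** *We have $a_k\to0$ and $\|x^{k+1}-x^k\|\to0$, and $\|x^{k+1}-x^k\|\le C$ for all $k$. There are $k_0$ and $C_1\ge2C_0+1$, depending only on $K$, such that $\Psi=\Phi+C_1\|h\|^2$ satisfies, for all $k\ge k_0$,*

$$\Psi(x^{k+1})\le\Psi(x^k)-\tfrac18\sigma_k\delta_k^4-a_k^2+C/k, \tag{8}$$

$$\bar\chi(x^{k+1})\le C\big(\sigma_k\delta_k^3+\delta_k^2+a_k^2\big). \tag{9}$$

The function $\Psi$ is a version of Fletcher's penalty function [10]. It appears only in the proofs.

*Proof.* Since $\|\nabla^2L(y^k,\lambda^k)\|\le2K\sigma_k^{1/2}$, the first condition in (7) gives $\delta_k\le C\sigma_k^{-1/4}$. Since $h'(y^k)d^k=0$,

$$a_{k+1}\le\|h(y^k)\|+\tfrac K2\delta_k^2\le(1-1/K)a_k+C\sigma_k^{-1/2}. \tag{10}$$

Thus $a_k\to0$ at a rate depending only on $K$. Choose $k_0$ so that $a_k\le\bar a$, $\delta_k\le1/(2K^2)$, and $\sigma_k^{1/2}\ge K^2$ for all $k\ge k_0$. For these $k$ we have $y^k=x^k+s(x^k)$ and $\lambda^k=\lambda(y^k)$. The assertions about $\|x^{k+1}-x^k\|$ follow.

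Let $k\ge k_0$. Taylor's formula, $h'(y^k)d^k=0$, and (7) give

$$L(x^{k+1},\lambda^k)\le\Phi(y^k)-\tfrac14\sigma_k\delta_k^4+C\delta_k^3.$$

Replacing $\lambda^k$ by $\lambda(x^{k+1})$ adds at most $C\delta_ka_{k+1}\le C(a_k^2+\delta_k^3)$. By Lemma 3.1,

$$\Phi(x^{k+1})\le\Phi(x^k)-\tfrac14\sigma_k\delta_k^4+C\delta_k^3+Ca_k^2.$$

Moreover, $a_{k+1}^2\le\frac12a_k^2+\frac12K^2\delta_k^4$. Adding a sufficiently large multiple $C_1$ of this inequality gives

$$\Psi(x^{k+1})\le\Psi(x^k)-\tfrac14\sigma_k\delta_k^4-a_k^2+C_2\delta_k^3$$

for some $C_2$ depending only on $K$. Since $C_2\delta_k^3\le\frac18\sigma_k\delta_k^4+C_2(8C_2/\sigma_k)^3$ and $\sigma_k^3=k$, we obtain (8).

The set $T_k$ is polyhedral. By (7), there are $\lambda^+$ and $\nu\in N_\Omega(x^{k+1})$ such that

$$\|\nabla L(y^k,\lambda^+)+\nabla^2L(y^k,\lambda^k)d^k+\nu\|\le\sigma_k\delta_k^3+\delta_k^2.$$

Put $r=\nabla L(x^{k+1},\lambda^+)+\nu$. Expanding $\nabla L(\cdot,\lambda^k)$ and $h'$ around $y^k$ gives

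$$\|r\|\le\sigma_k\delta_k^3+C\delta_k^2+K\delta_k\|\lambda^+-\lambda^k\|.$$

Since $W(x^{k+1})\nu=0$, we have $\lambda^+-\lambda(x^{k+1})=(A^+)^TWr$, with $A$ and $W$ evaluated at $x^{k+1}$. This vector has norm at most $K\|r\|$, so $\|\lambda^+-\lambda^k\|\le K\|r\|+C\delta_k$. Using $K^2\delta_k\le1/2$, we conclude that $\|r\|\le C(\sigma_k\delta_k^3+\delta_k^2)$.

Replacing $\lambda^+$ by $\lambda(x^{k+1})$ changes $r$ by at most $K^2\|r\|$. Together with $a_{k+1}\le C(a_k^2+\delta_k^2)$, this proves (9). □

**Theorem 3.1.** *Suppose that A1–A3 hold and $f(x^1)-\inf_\Omega f\le D$. Then, for every $N\ge1$,*

$$\frac1N\sum_{k=N+1}^{2N}\chi(x^k)\le C\,\frac{(1+D+\log N)^{3/4}}{N^{2/3}},$$

*where $C$ depends only on $K$. If $\sup_\Omega f-\inf_\Omega f\le D$, the term $\log N$ can be omitted, and an iterate with $\chi<\varepsilon$ occurs within $O(\varepsilon^{-3/2})$ iterations.*

*Proof.* Since $\chi\le2K$, we may suppose that $N\ge k_0$. By Lemma 3.2, $f(x^{k_0})\le f(x^1)+C$, and $|\Psi(x^k)-f(x^k)|\le C$ for $k\ge k_0$. Summing (8) from $k_0$ to $N-1$ gives

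$$\Psi(x^N)-\inf_\Omega f\le C\Gamma,\qquad \Gamma=1+D+\log N.$$

If $\sup_\Omega f-\inf_\Omega f\le D$, this inequality holds directly with $\Gamma=1+D$. Summing (8) from $N$ to $2N-1$ now gives

$$\sum_{k=N}^{2N-1}\big(\sigma_k\delta_k^4+a_k^2\big)\le C\Gamma.$$

Over this range, the mean of $\delta_k^4$ is at most $C\Gamma N^{-4/3}$. By Hölder's inequality, the means of $\sigma_k\delta_k^3$ and $\delta_k^2$ are at most $C\Gamma^{3/4}N^{-2/3}$. The mean of $a_k^2$ is at most $C\min\{1,\Gamma/N\}$, which obeys the same bound. The result follows from (9). □

### 3.2 Local convergence

**Assumption SOSC.** *The point $x^*$ satisfies the KKT conditions with multiplier $\lambda^*$. Moreover, $d^T\nabla^2L(x^*,\lambda^*)d>0$ for every nonzero $d$ in the tangent cone to $\Omega$ at $x^*$ such that $h'(x^*)d=0$ and $\nabla f(x^*)^Td=0$.*

Strict complementarity is not required. Under A2 we have $\lambda(x^*)=\lambda^*$, because $W(x^*)\nabla L(x^*,\lambda^*)=0$. From now on, constants may depend on the problem.

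We use two standard consequences of SOSC. The first is quadratic growth: $f(x)\ge f(x^*)+c\|x-x^*\|^2$, with $c>0$, for feasible $x$ near $x^*$. The second is the error bound of [14]: near the primal-dual solution, $\|x-x^*\|$ is at most a constant times the norm of the KKT residual. Since $\lambda(\cdot)$ is continuous, it gives

$$\|x-x^*\|\le C\bar\chi(x)\quad\text{for }x\in\Omega\text{ near }x^*. \tag{11}$$

**Lemma 3.3.** *Under A1–A3 and SOSC, there are $c,C>0$ such that, for $x\in\Omega$ near $x^*$,*

$$c\|x-x^*\|^2\le\Psi(x)-f(x^*)\le C\bar\chi(x)^2. \tag{12}$$

*Proof.* Let $a=\|h(x)\|$. Repeating the step of Lemma 3.1 gives a sequence converging to a feasible $\bar x$ with $\|\bar x-x\|\le2Ka$ and $f(\bar x)\le\Phi(x)+2C_0a^2$. Hence $\Psi(x)\ge f(\bar x)+a^2$, and quadratic growth gives the lower bound.

For the upper bound, write $\nabla L(x,\lambda(x))=r-\nu$ with $\nu\in N_\Omega(x)$ and $\|r\|\le\bar\chi(x)$. Since $\nu^T(x^*-x)\le0$,

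$$f(x^*)=L(x^*,\lambda(x))\ge\Phi(x)-\|r\|\,\|x-x^*\|-C\|x-x^*\|^2.$$

Now use (11) and $a\le\bar\chi(x)$. □

**Theorem 3.2.** *Suppose that A1–A3 hold and that a limit point $x^*$ of the sequence generated by Algorithm 3.1 satisfies SOSC. Then the whole sequence converges Q-quadratically to $x^*$.*

*Proof.* Let (11) and (12) hold on the ball of radius $\varrho$ around $x^*$. Call iteration $k\ge k_0$ *quiet* if $\Psi(x^{k+1})>\Psi(x^k)-1/k$. By (8), a quiet iteration satisfies $\sigma_k\delta_k\le C$ and $a_k^2\le C/k$. By (9), it therefore satisfies

$$\bar\chi(x^{k+1})\le C(\delta_k^2+a_k^2)\le Ck^{-2/3}. \tag{13}$$

If also $\|x^{k+1}-x^*\|\le\varrho$, then (12) gives

$$\Psi(x^{k+1})-f(x^*)\le Ck^{-4/3}. \tag{14}$$

Define

$$U=\{x\in\Omega\mid\|x-x^*\|<\varrho/2,\ \Psi(x)-f(x^*)<c\varrho^2/4\}.$$

Suppose that $k$ is large and $x^k\in U$. Then $\|x^{k+1}-x^*\|\le\varrho$, because the steps tend to zero. Either $\Psi$ decreases or (14) holds, so $\Psi(x^{k+1})-f(x^*)<c\varrho^2/4$. By (12), $x^{k+1}\in U$. Since $x^*$ is a limit point, all sufficiently late iterates lie in $U$.

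The series $\sum1/k$ diverges and $\Psi\ge f(x^*)$ on $U$, so there are arbitrarily late quiet iterations. After such an iteration $k$, (14) shows that $\Psi$ can decrease by at most $Ck^{-4/3}<1/(k+1)$. Hence iteration $k+1$ is quiet too, and so are all later ones.

Put $e_k=\|x^k-x^*\|$. By (11) and (13), $e_k\to0$ and $e_{k+1}\le C(\delta_k^2+a_k^2)$. We also have $a_k\le Ke_k$ and $\delta_k\le e_{k+1}+e_k+Ka_k$. Therefore $e_{k+1}\le C(e_k^2+e_{k+1}^2)$, which gives $e_{k+1}\le2Ce_k^2$ for large $k$. □

## 4 Conclusions

Among deterministic methods that satisfy the span and bounded-work hypotheses, a dimension-free complexity guarantee for nonlinear programming requires memory that is not erased at bounded intervals. No acceptance test removes this need. On uniformly regular problems, however, the iteration counter is enough. With it, the two phases of Inexact Restoration can alternate without any comparison between feasibility and optimality. They attain the optimal order of complexity for bounded objectives, and they converge quadratically under second-order sufficiency.

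Theorem 2.1 does not cover randomized methods, methods that carry old points or directions from one iteration to the next without restarts, or bounds that depend on the dimension. The results of Section 3 count outer iterations and rely on constraint regularity. We have not tested Algorithm 3.1 numerically, and a comparison on the problems used in [2] would be the natural next step.
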